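# The Worst-Case Complexity of SILP for Sparse Multi Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SILP algorithm is a standard solver for sparse Multi Kernel Learning (MKL). It is known to converge, but its speed has mostly been assessed by experiments. We determine its worst-case number of iterations with the hinge loss, up to a constant factor in the exponent. Consider $F\ge2$ kernels bounded by one, a regularization parameter $\lambda$ and an accuracy $\varepsilon\le1$. We prove that 1) SILP stops within $O(F^{C/(\lambda\varepsilon^2)})$ iterations for a universal constant $C$, for any number of samples, and a similar bound holds for every nonnegative convex Lipschitz loss; 2) with the hinge loss, $F^{\Omega(1/(\lambda\varepsilon^2))}$ iterations can be necessary, whenever $\lambda\le1/64$, $\varepsilon\le10^{-3}$ and $F$ is at least a constant times $(\lambda\varepsilon^2)^{-4}$; 3) with $\lambda=1/n$, $O(n^3)$ kernels and $O(n^4)$ samples, each of the first $2^n$ iterates can be more than $10^{-3}$ above the optimal value. In these lower bounds every linear program has a unique solution, so no tie-breaking rule avoids them.

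## 1. Introduction

In Multi Kernel Learning a classifier is trained together with the weights of a combination of kernels, and an $l_1$ regularizer is used to discard most of the kernels (Bach et al., 2004). Many solvers alternate between training a Support Vector Machine (SVM) and updating the weights. The best known is probably SILP (Sonnenburg et al., 2006), extended to multiclass problems by Zien & Ong (2007). It turns each SVM solution into a linear lower bound on the objective, called a cut, and chooses the next weights by minimizing the maximum of all the cuts.

Orabona & Jie (2011) pointed out that solvers of this kind usually come without a bound on the number of iterations, so that their dependence on the size of the problem has to be estimated numerically. This led them to a different regularizer and to a stochastic algorithm, UFO-MKL, whose rate is logarithmic in the number of kernels. Suzuki & Tomioka (2009) observed that SILP scales well with the number of samples and poorly with the number of kernels. It remained possible that SILP has a good guarantee that nobody had proved.

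Guarantees are available for other procedures, such as the level method (Xu et al., 2008), greedy kernel selection (Jin et al., 2013), and reweighted least squares for $l_1$ regression (Ene & Vladu, 2019). They do not apply to SILP, which is an instance of the cutting plane method of Kelley (1960). The general volumetric bound for that method is exponential in the dimension, here $F$.

The closest lower bound is Nemirovski's example (see Nesterov, 2004, Section 3.3), on which Kelley's method takes exponentially many steps. That example is not a learning problem, and it relies on a bad choice among many minimizers of the cutting plane model. Warmuth et al. (2007) proved a lower bound linear in the number of samples for the related LPBoost algorithm, and Klein & Young (1999) proved polynomial lower bounds for Dantzig–Wolfe methods. To our knowledge, no superpolynomial lower bound was known for SILP, nor any upper bound polynomial in $F$ and independent of the sample size.

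In this paper we prove both. For the hinge loss, kernels bounded by one, $\lambda\le1/64$, $\varepsilon\le10^{-3}$ and $F$ at least a constant times $(\lambda\varepsilon^2)^{-4}$, the worst-case number of iterations of SILP is

$$\exp\left(\Theta\left(\frac{\log F}{\lambda\varepsilon^2}\right)\right).$$

For comparison, stochastic mirror descent (Nemirovski et al., 2009), with the group norm used by Orabona & Jie (2011), solves the same problem to expected accuracy $\varepsilon$ in $O(\log F/(\lambda\varepsilon^2))$ steps. So the number of SVMs that SILP trains can be exponential in the number of single-sample updates that suffice for a stochastic method.

Section 2 fixes the notation and Section 3 describes SILP. Section 4 proves the upper bound, and Section 5 builds the training sets that match it.

## 2. Preliminaries

We are given $N$ samples $x_i$ and $F$ feature maps $\phi^j$ with values in Hilbert spaces $\mathbb H^j$. A predictor with $M$ outputs is $\bar w=[w^1,\dots,w^F]$, with $w^j\in(\mathbb H^j)^M$. Its prediction $\bar w(x)\in\mathbb R^M$ is the sum over $j$ of the scalar products of the $M$ components of $w^j$ with $\phi^j(x)$. We use the dual pair of group norms $\|\bar w\|_{2,1}=\sum_j\|w^j\|_2$ and $\|\bar\theta\|_{2,\infty}=\max_j\|\theta^j\|_2$. The probability simplex of $\mathbb R^F$ is $\Delta$. The letters $C$ and $c$ denote positive universal constants, which may change between statements.

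Each sample has a loss $\ell_i:\mathbb R^M\to[0,\infty)$, which includes its label. We always assume that

$$\|\phi^j(x_i)\|_2\le1,\qquad \ell_i(0)\le1,\qquad \ell_i\text{ is convex and }L\text{-Lipschitz w.r.t. }\|\cdot\|_2. \tag{1}$$

The hinge and logistic losses have $M=L=1$. The multiclass hinge loss with $M$ classes has $L=\sqrt2$.

The lower bound uses two known results.

**Fact A** (O'Donnell, 2014, Theorem 10.23). There is a universal $c_0>0$ such that $\Pr(q\ge\mathbb Eq)\ge c_0$ for every polynomial $q$ of degree at most two in independent $\pm1$ variables with means in $[-1/2,1/2]$.

**Fact B** (Haussler & Welzl, 1987; Blumer et al., 1989). Given a probability measure on a finite set, a family of subsets of VC dimension at most $V$, and $\rho\in(0,1)$, there are at most $CV\rho^{-1}\log(2/\rho)$ points that together meet every member of the family of measure at least $\rho$.

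## 3. Multi Kernel Learning and SILP

The sparse MKL problem is to minimize

$$f(\bar w)=\frac\lambda2\|\bar w\|_{2,1}^2+\frac1N\sum_{i=1}^N\ell_i(\bar w(x_i)). \tag{2}$$

Denote its optimal value by $f^*$. For kernel weights $d\in\Delta$, the SVM with the combined kernel has value

$$J(d)=\min_{\bar w}\ \frac\lambda2\sum_j\frac{\|w^j\|_2^2}{d_j}+\frac1N\sum_i\ell_i(\bar w(x_i)), \tag{3}$$

where $d_j=0$ forces $w^j=0$. The minimizer $\bar w$ is unique. The Cauchy–Schwarz inequality gives $f(\bar w)\le J(d)\le1$ and $\min_\Delta J=f^*$.

For dual variables $\alpha_i\in\mathbb R^M$, define

$$\theta^j(\alpha)=\frac1N\sum_i\alpha_i\otimes\phi^j(x_i),\qquad \psi(\alpha)=-\frac1N\sum_i\ell_i^*(-\alpha_i),$$

$$D(\alpha,d)=\psi(\alpha)-\frac1{2\lambda}\sum_jd_j\|\theta^j(\alpha)\|_2^2 .$$

By Fenchel duality, $J(d)=\max_\alpha D(\alpha,d)$, and a pair $(\bar w,\alpha)$ is primal and dual optimal if and only if

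$$w^j=d_j\theta^j(\alpha)/\lambda\quad\forall j,\qquad -\alpha_i\in\partial\ell_i(\bar w(x_i))\quad\forall i. \tag{4}$$

The affine function $D(\alpha,\cdot)\le J$ is the *cut* generated by $\alpha$.

> **Algorithm 1** SILP (Sonnenburg et al., 2006).
>
> 1. **Initialize:** $d_1=(1/F,\dots,1/F)$
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp;Solve the SVM with weights $d_t$, obtaining $(\bar w_t,\alpha_t)$
> 4. &emsp;**if** $t\ge2$ and $J(d_t)-\max_{s<t}D(\alpha_s,d_t)\le\varepsilon$ **then return** $\bar w_t$
> 5. &emsp;Choose $d_{t+1}\in\operatorname{argmin}_{d\in\Delta}\max_{s\le t}D(\alpha_s,d)$
> 6. **end for**

The optimal value of the linear program in line 5 is at most $f^*$. Hence the returned predictor satisfies $f(\bar w_t)\le f^*+\varepsilon$.

## 4. Convergence Rate Guarantee

We will show that the dual solutions visited by SILP are far from each other, and then count them. The counting tool is the dual Sudakov inequality. We recall it with Talagrand's short proof (see Ledoux & Talagrand, 1991).

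**Theorem 1** (Pajor & Tomczak-Jaegermann, 1986). *Let $\|\cdot\|$ be a seminorm on $\mathbb R^k$, and let $\Gamma=\mathbb E\|G\|$ for a standard Gaussian vector $G$. If $a_1,\dots,a_T$ lie in the Euclidean unit ball and $\|a_s-a_t\|>r$ for all $s\ne t$, then $T\le2\exp(8\Gamma^2/r^2)$.*

*Proof.* The case $\Gamma=0$ is trivial. Otherwise, the symmetric set $B=\{a:\|a\|\le2\Gamma\}$ has Gaussian measure at least $1/2$. By symmetry, its translate by $z$ has measure at least $\frac12e^{-\|z\|_2^2/2}$. The translates by $4\Gamma a_t/r$ are disjoint, so their measures sum to at most one. □

**Theorem 2.** *Assume (1), and let $\lambda>0$ and $0<\varepsilon\le1$. Define*

$$\Gamma=\mathbb E\max_j\Big\|\frac1{\sqrt N}\sum_iG_i\otimes\phi^j(x_i)\Big\|_2,$$

*where the $G_i$ are independent standard Gaussian vectors in $\mathbb R^M$. Then $\Gamma\le\sqrt M+\sqrt{2\log F}$, and every run of SILP stops within*

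$$1+2\exp\left(\frac{128L^2\Gamma^2}{\lambda\varepsilon^2}\right)$$

*iterations.*

*Proof.* Each of the $F$ norms is a 1-Lipschitz function of $(G_i)_i$, with mean at most $\sqrt M$. Gaussian concentration gives the bound on $\Gamma$.

Suppose that SILP does not stop in the first $T$ iterations. Fix $s<t\le T$ and set $\bar\delta=\bar\theta(\alpha_s)-\bar\theta(\alpha_t)$. The Fenchel–Young inequality gives

$$\psi(\alpha)\le\frac1N\sum_i\ell_i(\bar w_s(x_i))+\bar w_s\cdot\bar\theta(\alpha)$$

for all $\alpha$, with equality at $\alpha_s$ by (4). Therefore $\psi(\alpha_t)-\psi(\alpha_s)\le-\bar w_s\cdot\bar\delta$. Expanding the squares in $D$ and using (4) at time $t$, we get

$$\varepsilon<D(\alpha_t,d_t)-D(\alpha_s,d_t)\le(\bar w_t-\bar w_s)\cdot\bar\delta+\frac{\|\bar\delta\|_{2,\infty}^2}{2\lambda}.$$

Both predictors have $f\le1$, so their $(2,1)$ norms are at most $\sqrt{2/\lambda}$. If $\|\bar\delta\|_{2,\infty}\le\varepsilon\sqrt\lambda/4$, the right-hand side is at most $\varepsilon/\sqrt2+\varepsilon^2/32<\varepsilon$. Hence $\|\bar\delta\|_{2,\infty}>\varepsilon\sqrt\lambda/4$.

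By (4), the vectors $a_t=\alpha_t/(L\sqrt N)$ lie in the Euclidean unit ball of $\mathbb R^{NM}$. In the seminorm $a\mapsto\sqrt N\|\bar\theta(a)\|_{2,\infty}$ they are more than $\varepsilon\sqrt\lambda/(4L)$ apart. Theorem 1 concludes the proof. □

The proof used no property of line 5, so one might expect the bound to be very loose. The next section shows that it is not.

## 5. A Worst-Case Training Set

**Theorem 3.** *Let $0<\lambda\le1/64$, $0<\varepsilon\le10^{-3}$ and $\gamma=200\varepsilon\sqrt\lambda$. Let $n$ and $F$ be integers with*

$$n\ge\frac1{128\gamma^2},\qquad F\ge Cn^3e^{256\gamma^2n}.$$

*There are a binary training set with $N\le Cn^4$ and $F$ kernels of rank at most two, satisfying (1), on which SILP with the hinge loss behaves as follows. For every $t\le2^n$, the weights $d_t$ and the cut $D(\alpha_t,\cdot)$ are uniquely determined, and $f(\bar w_t)>f^*+\varepsilon$.*

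The run will have two phases. In the first, SILP collects cuts that confine its weights to a polytope $P$ of our choice. In the second, it runs a binary counter stored in $P$, one increment per iteration. Simulating a circuit by linear inequalities is a classical idea (Dobkin et al., 1979), and so is enumeration by lexicographic cuts (see Balas et al., 2010).

The difficulty is that every increment must produce a cut of depth $\varepsilon$, that this cut must spare all the later states, and that it must come from an SVM with bounded kernels. We give each bit its own orthogonal "channel" in the space of predictions. When a bit is about to flip, half of the kernel weight is used to write in its channel a codeword of the preceding bits.

Throughout the section we set

$$Q=128n,\qquad\beta=2\sqrt\lambda,\qquad A=\frac{11\gamma}{64},\qquad\omega=\frac\beta4+\frac A{12},\qquad\eta=\frac1{100nQ}.$$

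The hypotheses imply

$$\beta\le\tfrac14,\qquad\gamma\le\tfrac\beta{10}\le\tfrac\omega2,\qquad A\le\tfrac\omega{10},\qquad\tfrac1Q\le\gamma^2. \tag{5}$$

On $\mathbb R^Q$ we use the normalized product $\langle u,v\rangle=\frac1Q\sum_iu_iv_i$, and $\mathbf 1$ is the vector of ones.

### 5.1. A code and a dictionary

**Lemma 1.** *There are a map $E:\{0,1\}^n\to\{0,1\}^Q$ and coordinate permutations $\Pi_1,\dots,\Pi_n$ such that flipping bit $l$ of $p$ changes $E(p)$ into $\Pi_lE(p)$, and the vectors*

$$U(p)=\frac{9E(p)-\mathbf1}8\in\{1,-\tfrac18\}^Q,\qquad s(p)=\operatorname{sign}U(p)$$

*satisfy $\langle s(p),U(p)\rangle=11/32$ and $\langle s(p),U(p')\rangle\le0$ for $p\ne p'$.*

*Proof.* We use a random linear code. Draw $n$ independent uniform words of length $32n$ over the group $\mathbb Z_2^2$, and encode $p$ by the sum of the words it selects. For $p\neq0$ this sum is uniform. By Hoeffding's inequality, more than $3/8$ of its symbols vanish with probability at most $e^{-n}$. By a union bound, there is a choice for which any two codewords agree in at most $3/8$ of the positions.

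Define $E(p)$ by replacing each symbol with its indicator vector in $\{0,1\}^4$. Adding a fixed word permutes the coordinates, which defines $\Pi_l$. A position contributes $11/8$ to $Q\langle s(p),U(p')\rangle$ if the two codewords agree there, and $-7/8$ otherwise. Since $3\cdot11<5\cdot7$, both claims follow. □

The next lemma produces the factor $\log F$ in the exponent. Hypercontractivity was used in a similar way for random cubature by Hayakawa et al. (2023).

**Lemma 2.** *There is a set $X=-X\subseteq\{\pm1\}^Q$ with $|X|\le CQ^2e^{2\gamma^2Q}$ such that, for every $u\in[-1,1]^Q$, some probability distribution on $X$ has $\mathbb E\xi_i=\gamma u_i$ and $\mathbb E\xi_i\xi_k=\gamma^2u_iu_k$ for all $i\ne k$.*

*Proof.* Let $\nu_u$ be the product measure on $\{\pm1\}^Q$ with mean $\gamma u$. It has the required moments. Its density with respect to the uniform measure $\nu_0$ has second moment $\prod_i(1+\gamma^2u_i^2)\le e^{\gamma^2Q}$. By Fact A and Cauchy–Schwarz, every polynomial $q$ of degree at most two satisfies

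$$\nu_0\{q\ge\mathbb E_{\nu_u}q\}\ge c_0^2e^{-\gamma^2Q}.$$

The superlevel sets of such polynomials have VC dimension at most $Q^2+1$. So Fact B gives a set $X$ of the stated size that meets $\{q\ge\mathbb E_{\nu_u}q\}$ for all $q$ and $u$.

If the moment vector of $\nu_u$ were outside the convex hull of the vectors $((\xi_i)_i,(\xi_i\xi_k)_{i<k})$, $\xi\in X$, a separating hyperplane would give a $q$ with $q<\mathbb E_{\nu_u}q$ on all of $X$. This is a contradiction. Finally, replace $X$ with $X\cup-X$. □

### 5.2. A counter in the kernel weights

We first describe the indices of a group of kernels, which we call *main* kernels. Their features are given in Section 5.3.

There is a *dictionary* kernel for each pair $(l,\xi)\in\{1,\dots,n\}\times X$. Given weights $d$, put

$$\mu_l=\sum_\xi d_{l,\xi},\qquad m_l=\sum_\xi d_{l,\xi}\,\xi,\qquad z_l=\frac19\Big(\frac8\gamma m_l+\mu_l\mathbf1\Big).$$

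There are $n+nQ$ further kernels, whose weights divided by $\eta$ are called $b_1,\dots,b_n\in\mathbb R$ and $e_1,\dots,e_n\in\mathbb R^Q$. The vector $b$ is the counter. Consider the following constraints, for all admissible indices:

$$b_l\le1,\quad e_1=E(0),\quad\|e_{l+1}-e_l\|_\infty\le b_l,\quad\|e_{l+1}-\Pi_le_l\|_\infty\le1-b_l, \tag{6}$$

$$|z_{l,i}|\le e_{l,i},\qquad|z_{l,i}-\mu_l|\le1-e_{l,i}, \tag{7}$$

$$\Big|\sum_\xi d_{l,\xi}\,\xi_i\xi_k\Big|\le\gamma^2\mu_l\quad(i\ne k), \tag{8}$$

$$\eta(1-b_l)\le\mu_l\le\frac{1-b_l}2,\qquad2\mu_l\ge1-b_l-\sum_{k>l}(1-b_k),\qquad\mu_l\le\eta+b_k\quad(k>l). \tag{9}$$

They amount to $O(n^3)$ affine inequalities $\chi(d)\ge0$. For each of them we add a *slack* kernel and require its weight to equal $\eta'\chi(d)$, where $\eta'>0$ satisfies $\eta'\sum_\chi\max_\Delta|\chi|\le1/4$. A last *filler* kernel completes the main kernels.

Let $P$ be the set of $d\in\Delta$ that are supported on the main kernels and satisfy all the slack equations. Its points satisfy (6)–(9). On the simplex of the main kernels, each slack equation can be written as $a\cdot d=0$, with $a$ supported on the main kernels. We list both $a$ and $-a$ for each equation, obtaining vectors $a_1,\dots,a_R$ with $R=O(n^3)$.

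For a string $p$, write $p^{<l}=(p_1,\dots,p_{l-1},0,\dots,0)$. If $p$ is not all ones, let $l(p)$ be the position of its last zero.

**Lemma 3.** *The polytope $P$ has the following properties.*

1. *If $d\in P$ and $b_k=p_k\in\{0,1\}$ for all $k<l$, then $m_l=\gamma\mu_lU(p^{<l})$.*
2. *If $d\in P$ and $s\in\{\pm1\}^Q$, then $\big\|\sum_\xi d_{l,\xi}\langle s,\xi\rangle\xi\big\|_\infty\le2\gamma^2\mu_l$ and $\sum_\xi d_{l,\xi}\langle s,\xi\rangle^2\le2\gamma^2\mu_l$.*
3. *For every string $p$ that is not all ones, $P$ contains a point with $b=p$. At every such point, $\mu_l$ equals $1/2$ for $l=l(p)$, equals $\eta$ at the other zeros of $p$, and equals $0$ at the ones of $p$.*

*Proof.* For the first property, (6) gives $e_l=E(p^{<l})$ by induction. Then (7) gives $z_l=\mu_le_l$, which is the claim.

For the second, by (8) each coordinate of the vector is at most $(\gamma^2+1/Q)\mu_l\le2\gamma^2\mu_l$ in absolute value. Taking its product with $s$ gives the other inequality.

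For the third, (9) forces the stated values of $\mu_l$, and these values satisfy (9). To build the point, take $b=p$ and $e_l=E(p^{<l})$, and let $d_{l,\cdot}$ be $\mu_l$ times the distribution of Lemma 2 for $u=U(p^{<l})$. Then (6)–(8) hold. The weight used so far is at most $1/2+(2n+nQ)\eta\le3/4$. The slack kernels use at most $1/4$, and the filler takes the rest. □

### 5.3. Samples and kernels

Besides the main kernels we use $R$ *setup* kernels, numbered $1,\dots,R$. All the remaining kernels are *start* kernels. There are $O(n^3e^{256\gamma^2n})$ main and setup kernels. So, if the constant in Theorem 3 is large enough, the start kernels form a fraction $\pi\ge3/4$ of the total.

The channels are numbered $0,\dots,n+R$. Kernel $j$ has a vector $\xi^j_l\in\mathbb R^Q$ in each channel $l$, which is zero except in these cases:

| Kernel $j$ | Channel | Vector |
|---|---|---|
| start | $0$ | $(A/\pi)\mathbf1$ |
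| dictionary $(l,\xi)$ | $l$ | $\xi$ |
| setup $r$ | $n+r$ | $A\mathbf1$ |
| any main kernel | $n+r$, for each $r$ | $12\big(\omega-\sqrt{\omega^2-\kappa a_{r,j}}\big)\mathbf1$ |

Here $\kappa>0$ is a small parameter. The vectors of the last row tend to zero with $\kappa$.

Let $H$ be the smallest power of two larger than $n+R+1$. Take distinct nonconstant rows $\sigma_0,\dots,\sigma_{n+R}$ of the Walsh–Hadamard matrix of order $H$. They are orthogonal sign vectors with zero mean.

The training set has three groups of $HQ$ samples each, so $N=3HQ=O(n^4)$. All labels are $+1$; any other labels can be obtained by changing the signs of the features. The features of kernel $j$ are in $\mathbb R^2$:

- on each *anchor* sample, $\phi^j=(\beta,0)$;
- on the *pattern* sample $(h,i)$, with $h\le H$ and $i\le Q$, $\phi^j=\big(\beta+\frac12\sum_l\sigma_l(h)\xi^j_{l,i},\ 0\big)$;
- on each *ordering* sample, $\phi^j=(0,\zeta_j)$.

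The small numbers $\zeta_j\ge0$ will be chosen last. For small $\kappa$ and $\zeta$, all features have norm at most one.

Given a channel $l$, a sign vector $s\in\{\pm1\}^Q$ and $d\in\Delta$, define

$$\vartheta_j=\omega-\frac{\langle s,\xi^j_l\rangle}{12},\qquad g^{l,s}_j=\omega^2-\vartheta_j^2,\qquad v_k=\sum_jd_j\vartheta_j\xi^j_k .$$

We say that $d$ *triggers* $(l,s)$ if

$$\Big\langle s,\sum_jd_j\xi^j_l\Big\rangle=A,\qquad s_iv_{l,i}>\sum_{k\ne l}|v_{k,i}|\quad\forall i,\qquad\langle s,v_l\rangle\ge\frac{\gamma\omega}8. \tag{10}$$

**Lemma 4.** *Let $\kappa$ and $\zeta$ be small enough. If $d$ triggers $(l,s)$, then every optimal dual solution of the SVM with weights $d$ generates the cut*

$$d'\mapsto D_0-\frac1{18\lambda}\sum_j\zeta_j^2d'_j+\frac{g^{l,s}\cdot d'}{2\lambda}, \tag{11}$$

*where $D_0$ does not depend on $d$, $l$ or $s$. Moreover, the primal solution satisfies $f(\bar w)>f^*+\varepsilon$.*

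*Proof.* For the hinge loss with positive labels, $\psi(\alpha)$ is the mean of $\alpha\in[0,1]^N$. Set $\alpha$ equal to $\alpha_0=\frac14+\frac A{4\beta}\in(0,1)$ on the anchors, to $(1-\sigma_l(h)s_i)/2$ on the pattern sample $(h,i)$, and to $1$ on the ordering samples. Since the $\sigma_k$ are orthogonal and have zero mean,

$$\theta^j(\alpha)=\Big(\frac{\alpha_0\beta}3+\frac\beta6-\frac{\langle s,\xi_l^j\rangle}{12},\ \frac{\zeta_j}3\Big)=\Big(\vartheta_j,\ \frac{\zeta_j}3\Big),\qquad\psi(\alpha)=\frac{\alpha_0}3+\frac12 .$$

So $\alpha$ generates (11), with $D_0=\psi(\alpha)-\omega^2/(2\lambda)$.

We now check (4) for $w^j=d_j\theta^j(\alpha)/\lambda$. The first condition in (10) gives $\sum_jd_j\vartheta_j=\beta/4$. Hence the first coordinates of the $w^j$ sum to $\beta/(4\lambda)=1/\beta$, and the anchors have margin exactly $1$. The pattern sample $(h,i)$ has margin $1+\tau_{h,i}$, where

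$$\tau_{h,i}=\frac1{2\lambda}\sum_k\sigma_k(h)v_{k,i}.$$

By the second condition in (10), $\tau_{h,i}$ is nonzero and has the sign of $\sigma_l(h)s_i$. So the margin is above $1$ where the dual variable is $0$, and below $1$ where it is $1$. The ordering samples have margin $\sum_jd_j\zeta_j^2/(3\lambda)<1$. Thus $(\bar w,\alpha)$ is optimal.

Any other optimal dual solution satisfies (4) with the same $\bar w$. The strict margins force it to agree with $\alpha$ outside the anchors, and then $\bar w$ determines its sum over the anchors. So it generates the same cut.

It remains to bound the objective. The regularizer is at least $\lambda/(2\beta^2)=1/8$. The numbers $\tau_{h,i}$ have mean zero and mean absolute value $\langle s,v_l\rangle/(2\lambda)$. Hence, using $\omega\ge\sqrt\lambda/2$, the pattern samples contribute

$$\frac{\langle s,v_l\rangle}{12\lambda}\ge\frac{\gamma\omega}{96\lambda}\ge\frac\gamma{192\sqrt\lambda}=\frac{25}{24}\varepsilon .$$

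The ordering samples contribute at least $\frac13-\max_j\zeta_j^2/(9\lambda)$. On the other hand, the predictor equal to $(1/\beta,0)$ on the filler kernel and to zero elsewhere has an objective that tends to $\frac18+\frac13$ as $\kappa\to0$. The claim follows, with thresholds on $\kappa$ and $\zeta$ that do not depend on $d$. □

**Lemma 5.** *For $\kappa$ small enough:*

1. *the uniform weights trigger $(0,\mathbf1)$;*
2. *the vertex of $\Delta$ that selects setup kernel $r$ triggers $(n+r,\mathbf1)$;*
3. *for every string $p$ that is not all ones, every $d\in P$ with $b=p$ triggers $(l,s(p^{<l}))$, where $l=l(p)$.*

*Proof.* In the first two cases the equality in (10) is immediate. By (5), the kernels that use the triggered channel have $\vartheta_j\ge\omega-A/9\ge0.98\,\omega$. So every coordinate of $v$ in that channel is at least $0.98A\omega\ge\gamma\omega/8$. In the second case all the other channels vanish. In the first, channels $1,\dots,n$ vanish because $X=-X$, and the setup channels contribute at most $RA\omega/F+O(\kappa)\le A\omega/4+O(\kappa)$ in total.

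In the third case write $U=U(p^{<l})$ and $s=s(p^{<l})$. Lemma 3 gives $m_l=\gamma U/2$, so $\langle s,m_l\rangle=A$. Moreover,

$$v_l=\omega m_l-\frac1{12}\sum_\xi d_{l,\xi}\langle s,\xi\rangle\xi,$$

and therefore, by Lemma 3 and (5),

$$s_iv_{l,i}\ge\frac{\gamma\omega}2|U_i|-\frac{\gamma^2}{12}\ge\frac{\gamma\omega}2\Big(|U_i|-\frac1{12}\Big).$$

This is at least $\gamma\omega/48$ for each $i$, and its mean over $i$ is $25\gamma\omega/192>\gamma\omega/8$. Channel $0$ vanishes. Every other channel $k\le n$ has $v_k=\omega m_k$, with $\|v_k\|_\infty\le\eta\gamma\omega$. Including the setup channels, the sum in (10) is at most $\gamma\omega/100+O(\kappa)$, uniformly in $d$. □

### 5.4. The run of the algorithm

*Proof of Theorem 3.* Fix $\kappa$ as in Lemmas 4 and 5. Let $g_1,g_2,\dots,g_{R+2^n}$ be the following list of vectors:

- first $g^{0,\mathbf1}$;
- then $g^{n+r,\mathbf1}$, for $r=1,\dots,R$;
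- then $g^p:=g^{l,s(p^{<l})}$ with $l=l(p)$, for the strings $p$ that are not all ones, in increasing lexicographic order.

The list does not depend on $\zeta$. Define

$$Z_t=\{d\in\Delta:\ g_k\cdot d\le0\ \text{ for all }k<t\}.$$

Order the points of $\Delta$ lexicographically by linear functions $o_1,o_2,\dots$ to be minimized. The first is minus the total weight of the setup kernels. The second is the sum over $r$ of $r$ times the weight of setup kernel $r$. Then come $b_1,\dots,b_n$, and finally all the coordinates of $d$. Every nonempty compact subset of $\Delta$ has a unique first point in this order.

We claim that, for $2\le t\le R+2^n$, the set $Z_t$ is nonempty and its first point triggers the pair that defines $g_t$.

*Setup phase.* The vector $g^{0,\mathbf1}$ is positive on the start kernels and zero elsewhere. The vector $g^{n+r,\mathbf1}$ is positive on setup kernel $r$, equals $\kappa a_r$ on the main kernels, and is zero elsewhere.

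Suppose that the setup vectors with index smaller than $r\le R$ have been added. The vertex of setup kernel $r$ is feasible, so the first point puts all its weight on setup kernels. Its main coordinates are then zero, and the constraints exclude the setup kernels of index smaller than $r$. The function $o_2$ selects the vertex $r$, and Lemma 5 applies.

When all the $R$ setup vectors have been added, the feasible set is exactly $P$. Indeed, the start weights vanish. Adding the constraints that correspond to $a$ and $-a$ shows that the setup weights vanish too. What remains is $a_r\cdot d=0$ for all $r$.

*Counting phase.* Let $p'$ be a string that is not all ones, with $l=l(p')$ and $s=s(p'^{<l})$. The vector $g^{p'}$ is supported on the dictionary kernels of channel $l$, and

$$g^{p'}\cdot d=\frac\omega6\langle s,m_l\rangle-\frac1{144}\sum_\xi d_{l,\xi}\langle s,\xi\rangle^2. \tag{12}$$

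Fix a string $p$ that is not all ones, and let $Z$ be the set of $d\in P$ with $g^{p'}\cdot d\le0$ for all $p'<p$. We show that the first point of $Z$ has $b=p$.

First, take any $d\in P$ with $b=p$, which exists by Lemma 3. Let $p'<p$ and $l=l(p')$. If $p_l=1$, then $\mu_l=0$ and (12) vanishes. If $p_l=0$, then $p^{<l}\ne p'^{<l}$, because $p'$ is the largest string with its first $l$ bits. Lemmas 1 and 3 then give $\langle s,m_l\rangle\le0$, and (12) is nonpositive. So $d\in Z$.

Second, suppose that some $d\in Z$ has a possibly fractional counter $b$ that is lexicographically smaller than $p$. At the first position $l$ where they differ, $0\le b_l<p_l=1$. By (9), $\mu_l>0$. The string $p'=(p_1,\dots,p_{l-1},0,1,\dots,1)$ is smaller than $p$ and has $l(p')=l$. By Lemmas 1 and 3, and by (5),

$$g^{p'}\cdot d\ge\gamma\mu_l\Big(\frac{11\omega}{192}-\frac\gamma{72}\Big)>0,$$

which contradicts $d\in Z$.

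Since $o_1$ and $o_2$ vanish on $P$, the first point of $Z$ has $b=p$. Lemma 5 completes the proof of the claim.

*Choice of $\zeta$.* For $\rho>0$, let $o=\sum_k\rho^ko_k$, and write $o(j)$ for its value at vertex $j$ of $\Delta$. Set

$$\zeta_j^2=18\lambda\big(\max_{j'}o(j')-o(j)\big).$$

Then $\zeta\to0$ as $\rho\to0$. Up to a common additive constant, each cut (11) equals $o(d')+g^{l,s}\cdot d'/(2\lambda)$ on $\Delta$. So, after the cuts of $g_1,\dots,g_{t-1}$, line 5 minimizes $y+o(d)$ over the polyhedron

$$\{(d,y):\ d\in\Delta,\ \ 2\lambda y\ge g_k\cdot d\ \text{ for all }k<t\}.$$

Since $g_1\ge0$ and $Z_t\neq\emptyset$, the least value of $y$ is zero, and it is attained exactly for $d\in Z_t$.

The polyhedron does not depend on $\rho$ and has finitely many vertices. For small $\rho$, the objective orders these vertices lexicographically by $(y,o_1,o_2,\dots)$, with no ties. The optimal face is bounded, so it consists of a single vertex, whose $d$ component is the first point of $Z_t$. There are finitely many $t$, so one value of $\rho$ works for all of them and also meets the requirements of Lemma 4.

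The uniform weights $d_1$ trigger $(0,\mathbf1)$. By induction, the claim and Lemma 4 show that, for each $t\le R+2^n$, the weights $d_t$ are unique, the cut is the one given by $g_t$, and $f(\bar w_t)>f^*+\varepsilon$. In particular, SILP does not stop. □

### 5.5. Dependence on the number of kernels

**Corollary 1.** *Consider SILP with the hinge loss and kernels bounded by one.*

1. *If $0<\lambda\le1/64$, $0<\varepsilon\le10^{-3}$ and $F\ge C(\lambda\varepsilon^2)^{-4}$, the largest number of iterations over all training sets lies between $F^{c/(\lambda\varepsilon^2)}$ and $F^{C/(\lambda\varepsilon^2)}$.*
2. *For every $n\ge64$ there is a problem with $\lambda=1/n$, $O(n^3)$ kernels and $O(n^4)$ samples on which $f(\bar w_t)>f^*+10^{-3}$ for all $t\le2^n$.*

*Proof.* The upper bound is Theorem 2 with $M=L=1$. For the lower bound take $n=\lfloor\log F/(2048\gamma^2)\rfloor$. Then $e^{256\gamma^2n}\le F^{1/8}$ and $n\le F^{1/4}\log F$. So both hypotheses of Theorem 3 hold once $F$ exceeds a universal constant, and $2^n\ge F^{c/(\lambda\varepsilon^2)}$.

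For the second claim, apply Theorem 3 with $\varepsilon=10^{-3}$ and $\lambda=1/n$, which gives $\gamma^2n=1/25$. □

The instance has repeated kernels and exact orthogonality relations. Neither is essential, and neither is the exactness of the solvers.

**Corollary 2.** *For each instance of Theorem 3 there is $\delta>0$ with the following property. Replace the kernel matrices with any positive semidefinite matrices within distance $\delta$. Let every dual SVM and every linear program return a feasible point within $\delta$ of its optimal value, and set $w_t^j=d_{t,j}\theta^j(\alpha_t)/\lambda$. Then, for the perturbed problem, $f(\bar w_t)>f^*+\varepsilon$ for all $t\le2^n$.*

*Proof.* Ignore the stopping test, and suppose that there are counterexamples with $\delta\to0$. Their first $2^n$ pairs $(d_t,\alpha_t)$ lie in a compact set, so a subsequence converges. By the continuity of $D$, the limit is an exact run on the original instance. Both $f(\bar w_t)$ and $f^*$ are continuous in the kernel matrices, $d_t$ and $\alpha_t$. So the limit has $f(\bar w_t)\le f^*+\varepsilon$ for some $t\le2^n$, which contradicts Theorem 3. □

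## 6. Conclusions and Discussion

For bounded kernels and a Lipschitz loss, with $\lambda$, $\varepsilon$ and the number of classes fixed, the number of iterations of SILP is bounded by a polynomial in the number of kernels that does not depend on the number of samples. For the hinge loss, in the range of Corollary 1, the degree of this polynomial is $\Theta(1/(\lambda\varepsilon^2))$. The gap in the theory noted by Orabona & Jie (2011) thus reflects the algorithm itself: SILP has no guarantee polynomial in $N$, $F$, $1/\lambda$ and $1/\varepsilon$ together, and none logarithmic in $F$.

These are worst-case statements about Algorithm 1. They do not cover stabilized variants such as the level method, or implementations that interleave the two optimization steps. The neighborhood in Corollary 2 can be extremely small, so the smoothed complexity of SILP remains open. Theorem 2 also applies to the logistic loss, but we do not prove a matching lower bound for it.
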